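\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nY}{\tilde{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Identifiability of Label Noise Transition Matrix\\ When Disentangled Features Merely Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many corrections for label noise require the noise transition matrix, which one noisy label per instance does not determine in general. Kruskal's theorem restores identifiability for a learner who is given enough disentangled features. But disentanglement is defined through the clean label, which is what the learner lacks. This paper shows that the features only need to exist. Suppose that the label information in an instance is carried by sufficiently many conditionally independent discrete features. They may be arbitrarily weak, and the map that extracts them is unknown and unrestricted. We prove that a single noisy label then identifies a class-dependent transition matrix exactly, with no anchor points and no genericity assumption. If the matrix depends on the instance through a bounded number of arbitrary unknown groups, it is identified outside a set of instances whose probability tends to zero with the number of features. Both statements fail for continuous features. The proof replaces tensor decomposition by a new rigidity theorem of sum--product type, which we establish using heights of algebraic numbers. For generic parameters and class-dependent noise, about $\log_2K$ hidden binary features suffice for $K$ classes.
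\end{abstract}

\section{Introduction}

In learning with noisy labels, an instance $X$ comes with a corrupted version $\nY$ of its class $Y$. The transition matrix $T(X)$ describes the corruption, and loss correction and reweighting take it as input \cite{natarajan,patrini,liutao}. The distribution of $(X,\nY)$ does not determine $T(X)$, so any guarantee of identifiability rests on additional structure.

Liu, Cheng and Zhang \cite{lcz} used Kruskal's theorem to find two such structures. One is three conditionally independent noisy labels. The other, which applies to the usual single-label dataset, is a set of \emph{disentangled} features of $X$, meaning features that are independent given $Y$. They showed that $K$ informative disentangled features identify a transition matrix on $K$ classes, and gave a version for unknown groups of instances. They then asked how one can benefit from this when the features are not given, and tested self-supervised encoders as a source of them.

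The question is hard because it is circular. Checking that features are independent given $Y$ requires clean labels or the transition matrix, while obtaining the transition matrix from Kruskal's theorem requires the features. A wrong matrix defines wrong ``clean'' classes, and these might be perfectly disentangled by some other encoder. Theorems on tensor decomposition cannot exclude this, since they compare decompositions in one fixed system of coordinates.

We show that this cannot happen when there are enough discrete features, even if every measurable encoder is allowed. Our findings are as follows.
\begin{enumerate}
\item The existence of many disentangled features that carry the label information identifies $T(X)$ from one noisy label (Theorem~\ref{thm:main}). Identification is exact for class-dependent noise. When $T(X)$ is an arbitrary function of $X$ with boundedly many values, it holds for all but a vanishing fraction of instances.
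\item The conclusion fails, for any number of features, if they are continuous or if they may discard label information. It also fails with only $K$ features (Proposition~\ref{prop:negative}).
\item For generic parameters and class-dependent noise, hiding the features costs almost nothing: $n$ binary features handle $2^n-n-1$ classes, within one of the limit for observed features (Theorem~\ref{thm:generic}).
\end{enumerate}

Sections~\ref{sec:form} and~\ref{sec:pre} give the formulation and the tools. Section~\ref{sec:main} presents the main theorem, Section~\ref{sec:inst} specializes it, and Section~\ref{sec:concl} concludes. Deferred proofs are given in full in the Appendix.

\subsection{Related works}

One line of work identifies a class-dependent matrix by requiring the clean posterior to reach the boundary of the simplex. The conditions used include irreducibility \cite{scott}, anchor points \cite{liutao} and sufficient scattering \cite{volmin}. Anchor conditions also underlie treatments of instance-dependent noise \cite{parts,mind}. A second line uses repeated labels \cite{lcz,nguyen}, possibly borrowed from neighbors that share the clean label \cite{hoc}. Our theorem covers models with one label in which every posterior is arbitrarily close to uniform.

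The closest results use conditional independence of observed variables, through Kruskal's theorem and its extensions \cite{kruskal,allman,lovitz,tahmasebi,lcz}. Recent work replaces irreducibility by independence between observed coordinates \cite{hirose,kanamori}, or by an exponential tilt in a given feature map \cite{ztl}. In all of these the competing models share their features. Nonlinear ICA \cite{hst,ivae} allows an unknown feature map, but observes the variable that makes the features independent. To our knowledge, identifiability has not been established when the map is unrestricted and that variable is seen only through unknown noise.

Our proof concerns the incompatibility of additive and multiplicative structure. The general bound for unit equations \cite{bs} is weaker than the trivial bound in our setting. The strong estimates for shifted product sets in \cite{hrz} concern rational numbers, whereas we need uniformity over the reals, where the sum--product conjecture is false \cite{bssz}. We borrow the general strategy of Breuillard's height gap theorem \cite{breuillard}, which combines estimates at each place with the product formula and Bilu's theorem \cite{bilu}. See also Zagier \cite{zagier} on the equation $x+y=1$. We use decoupling as in \cite{ctv}, and a splitting into large and small summands as in \cite{servedio}.

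\section{Formulation}\label{sec:form}

A \emph{model} is a distribution of $(X,Y,\nY)$. The instance $X$ lies in an arbitrary measurable space, $Y,\nY\in\{1,\dots,K\}$ with $K\ge2$, and each class has positive probability. Write $\eta_y(X)=\p(Y=y|X)$ and $T(X)=[\p(\nY=j|Y=y,X)]_{y,j}$. The distribution of $(X,\nY)$ amounts to the distribution of $X$ together with the noisy posterior
\[
\tilde\eta(X)=T(X)^\top\eta(X).
\]
Two models are \emph{indistinguishable} if they give the same distribution of $(X,\nY)$. We mark the second one with primes. For a feature $R_i=R_i(X)$ with values in a finite set $\cR_i$, let $M_i[y,a]=\p(R_i=a|Y=y)$.

\begin{definition}[Hidden disentangled features]\label{def:hidden}
Let $\delta\in(0,1/2]$. A model is \emph{$(d,\delta)$-disentanglable} if there exist finitely many measurable, finite-valued features $R=(R_1,\dots,R_n)$ of $X$ that are
\begin{enumerate}
\item[(i)] disentangled: $R_1,\dots,R_n$ are independent given $Y$;
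\item[(ii)] sufficient: $\p(Y|X)=\p(Y|R)$ almost surely;
\item[(iii)] regular: every entry of every $M_i$ is at least $\delta$;
\item[(iv)] separating: for each $y\ne y'$, rows $y$ and $y'$ of $M_i$ differ for at least $d$ indices $i$.
\end{enumerate}
\end{definition}

In \cite{lcz}, a feature is called informative if $M_i$ has Kruskal rank at least $2$, which means that its rows are distinct. So $d$ informative features give (iv). The differences between rows may be arbitrarily small. The learner knows neither $R$, nor $n$, nor the alphabets, and a competing model may use entirely different ones.

\begin{definition}
$\mathcal M(d,\delta,m)$ is the set of $(d,\delta)$-disentanglable models in which $T(X)$ takes at most $m$ values, all invertible.
\end{definition}

Two models \emph{agree at $X$ up to label permutation} if $T'(X)=\Pi T(X)$ and $\eta'(X)=\Pi\eta(X)$ for a permutation matrix $\Pi$. As in \cite{lcz}, $\Pi$ may depend on $X$. It is the identity if, in both models, each row of the transition matrix has its strict maximum on the diagonal.

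\section{Preliminary}\label{sec:pre}

We recall the two classical results on which the proof relies.

\subsection{Anti-concentration}

A product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_n$ on $\cR=\prod_i\cR_i$ is \emph{$\delta$-regular} if $\mu_i(a)\ge\delta$ for all $i$ and $a\in\cR_i$. A real function $\xi(r)=\xi_0+\sum_i\xi_i(r_i)$ is \emph{additive}. Put $\osc\xi_i=\max\xi_i-\min\xi_i$. The following is a special case of the Kolmogorov--Rogozin inequality.

\begin{proposition}[\cite{esseen}]\label{prop:kr}
There is an absolute constant $C_0$ such that, for $\delta$-regular $\mu$, additive $\xi$, $x\in\mathbb R$ and $L>0$,
\[
\mu(x\le\xi\le x+L)\le C_0L\Big(\delta\sum_i\min(\osc\xi_i,L)^2\Big)^{-1/2}.
\]
In particular, if $\ell$ of the $\xi_i$ are nonconstant, then $\mu(\xi=x)\le C_0/\sqrt{\delta\ell}$.
\end{proposition}

\subsection{Heights and Bilu's equidistribution result}

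Let $F$ be a number field; see \cite[Chapter 1]{bg} for the facts below. Each embedding $v:F\to\mathbb C$ gives an absolute value $|a|_v=|v(a)|$. We call $v$ an \emph{infinite place} and give it weight $1/[F:\mathbb Q]$, so these weights sum to one. A \emph{finite place} $v$ is an extension to $F$ of a standard $p$-adic absolute value, and has weight $[F_v:\mathbb Q_p]/[F:\mathbb Q]$. We write $\int_\infty$, $\int_{\rm fin}$ and $\int$ for weighted sums over infinite, finite and all places. For $a\ne0$, the product formula and the height are
\[
\int\log|a|_v=0,\qquad h(a)=\int\log^+|a|_v=\frac12\int\big|\log|a|_v\big|.
\]
The height does not depend on $F$, and $h(ab^{\pm1})\le h(a)+h(b)$.

\begin{theorem}[\cite{bilu}]\label{thm:bilu}
Let $\rho_k$ be nonzero algebraic numbers, none a root of unity, with $h(\rho_k)\to0$. Then a uniformly random complex conjugate of $\rho_k$ converges in law to the uniform distribution on the unit circle.
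\end{theorem}

\section{Identifiability with Hidden Features}\label{sec:main}

\subsection{Hidden features might not be enough}

We begin with an ambiguity that any positive result has to exclude.

\begin{example}\label{ex}
Let $K=2$ and $X=(X_0,Z)$, where $X_0\in(0,1)$ and $Z$ is uniform on $[0,1]$ and independent of everything else. In the first model, $X_0$ has class densities $2x$ and $2(1-x)$, the prior is $(2/3,1/3)$, and $T=\left[\begin{smallmatrix}1/2&1/2\\0&1\end{smallmatrix}\right]$. In the second, the densities are $2x$ and $1$, the prior is $(1/3,2/3)$, and $T'=I$. Both give $(X_0,\nY)$ the joint density $(2x/3,\,2/3)$.
\end{example}

\begin{proposition}\label{prop:negative}
\emph{(a)} For every $d$, both models in Example~\ref{ex} have binary features satisfying (i), (iii) and (iv) with $\delta=1/3$.

\emph{(b)} For every $d$, both models have $d$ real-valued features that satisfy (i) and (ii), each with different laws in the two classes.

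\emph{(c)} For every even $K\ge4$ and $\delta<1/2$, the class $\mathcal M(K,\delta,1)$ contains indistinguishable models whose transition matrices are not row permutations of each other.
\end{proposition}

Thus neither sufficiency nor discreteness can be dropped from Definition~\ref{def:hidden}. Moreover, the $K$ features that suffice in \cite{lcz} no longer do so once they are hidden.

\subsection{The sufficiency of many hidden features}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $K$, $\delta$, $m$ and $\varepsilon\in(0,1)$ there is $d_0=d_0(K,\delta,m,\varepsilon)$ with the following property. If $d\ge d_0$, then any two indistinguishable models in $\mathcal M(d,\delta,m)$ agree at $X$, up to label permutation, with probability at least $1-\varepsilon$.
\end{theorem}

The intuition is that disentanglement makes the clean posterior a \emph{product} of many independent factors, whereas changing the transition matrix acts on the posterior \emph{linearly}. We show that a linear map that mixes coordinates cannot carry a non-negligible part of one long product onto another.

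To state this, write $\circ$ for the entrywise product. Call $z:\cR\to(0,\infty)^K$ a \emph{$d$-fold product} if $z(r)=z_0\circ z_1(r_1)\circ\dots\circ z_n(r_n)$ with positive factors and, for each $y\ne y'$, at least $d$ of the functions $z_{i,y}/z_{i,y'}$ are nonconstant. A matrix is \emph{monomial} if it has exactly one nonzero entry in each row and column.

\begin{theorem}[Rigidity of products]\label{thm:rigid}
For every $K$, $\delta$ and $\Lambda\ge1$, the following holds for all sufficiently large $d$. Let $z,z'$ be $d$-fold products on $\cR,\cR'$, let $\mu,\mu'$ be $\delta$-regular measures on these sets, and let $A$ be an invertible real $K\times K$ matrix. Suppose that a probability measure $\nu$ on $\cR\times\cR'$ has marginals at most $\Lambda\mu$ and $\Lambda\mu'$, and that $Az(r)$ is a scalar multiple of $z'(r')$ on the support of $\nu$. Then $A$ is monomial.
\end{theorem}

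For instance, if each of $Q,Q'\subset(0,\infty)$ consists of $2^d$ distinct products $a_0\prod_{i\in I}a_i$, $I\subseteq\{1,\dots,d\}$, then $|(Q+1)\cap Q'|=o(2^d)$, uniformly in the two sets of generators.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:rigid}]
There are at most $m^2$ events $E=\{T(X)=T_0,\ T'(X)=T_0'\}$. It suffices to prove agreement on those with $\p(E)>\varepsilon/m^2$. On such an event, almost surely $\eta'=A\eta$, where $A=(T_0'^\top)^{-1}T_0^\top$.

Let $R,R'$ be the features of the two models. By (i), (ii) and Bayes' rule, $\eta(X)$ is proportional to $z(R)$, where
\[
z(r)_y=\p(Y=y)\prod_iM_i[y,r_i].
\]
By (iii) and (iv), $z$ is a $d$-fold product. Define $z'$ in the same way.

There are classes $y,y'$ and an event $E_1\subseteq E$ with $\p(E_1)\ge\p(E)/K^2$ on which $\eta_y(X)\ge1/K$ and $\eta'_{y'}(X)\ge1/K$. The measure $\mu(r)=\prod_iM_i[y,r_i]$ is $\delta$-regular, and
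\[
\p(E_1,R=r)\le K\,\E[\eta_y(X)1_{R=r}]=K\,\p(Y=y,R=r)\le K\mu(r).
\]
The same holds in the second model. So the law $\nu$ of $(R,R')$ given $E_1$ satisfies the hypotheses of Theorem~\ref{thm:rigid} with $\Lambda=K^3m^2/\varepsilon$, and $A$ is monomial for large $d$. Since $\one^\top A=\one^\top$, it is a permutation matrix, and $T_0'=AT_0$.
\end{proof}

\begin{proof}[Proof sketch for Theorem~\ref{thm:rigid}]
The complete proof is in Appendix~\ref{app:proofs}. We may assume that all entries are algebraic. Consider the share $u=A_{jy}z_y/(Az)_j$ of one term in a coordinate of $Az$. At any place $v$, a large value of $|u|_v$ requires cancellation in $(Az)_j$. Resampling a few factors of relatively small height destroys the cancellation, so it is rare. Summing over the places bounds the mean height of the shares independently of $d$.

Most individual factors then have height tending to zero. By Bilu's theorem, their conjugates act as random rotations. We therefore obtain a rotation-invariant limit law, for which the product formula gives $\E\log|u|\ge0$. Jensen's formula gives the opposite inequality for the extreme terms of each row, and equality is possible only when $A$ is monomial.
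\end{proof}

\section{Instantiations and Implications}\label{sec:inst}

\subsection{Class-dependent $T$}

Taking $m=1$ and $\varepsilon=1/2$ leaves no exceptional instances.

\begin{corollary}
If $d\ge d_0(K,\delta,1,1/2)$, then one noisy label identifies $T$ and the joint distribution of $(X,Y)$ in $\mathcal M(d,\delta,1)$, up to a single label permutation.
\end{corollary}

The threshold does not depend on the strength of the features. Many strong features would supply approximate anchor points, and hence an approximation of $T$. Here identification is exact, even if all the features together are almost uninformative.

In fact the distribution of the vector $\tilde\eta(X)$ already determines $T$. Given two models with the same such distribution, couple $R$ and $R'$ so that their noisy posteriors coincide, and apply the corollary with $X=(R,R')$. So the encoder does not have to be recovered in order to determine $T$.

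\subsection{Instance-dependent $T(X)$ with unknown groupings}

Suppose that $T(X)=T_{G(X)}$ for an unknown function $G$ with $m$ values. The result of \cite{lcz} for unknown groups uses observed features that are independent given $(G,Y)$ and that distinguish all values of $(G,Y)$. In Theorem~\ref{thm:main}, $G$ is any measurable function of $X$. It may depend on all of the hidden features, or on none of them. The matrix of every group of probability greater than $\varepsilon$ is identified exactly, up to row permutation.

The theorem also holds if Definition~\ref{def:hidden} is imposed conditionally on each group, with features and matrices $M_i$ that vary between groups. In the proof, take $E=\{G=g,G'=g'\}$, use the features of these two groups, and note that $\p(E_1,R=r)\le K\,\p(G=g,Y=y,R=r)\le K\mu(r)$.

For $m\ge2$ the exceptional set cannot be removed. Take $d$ identically distributed binary features and a uniform prior. Some value $\eta_0$ of the posterior then has probability at least of order $d^{-1/2}$. If $T_1^\top\eta_0=T_2^\top\eta_0$, the instances with that posterior can be assigned to either matrix.

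\subsection{The number of features for generic parameters}

Our proof of Theorem~\ref{thm:main} uses compactness and gives no explicit value of $d_0$. For almost all parameters, and with the alphabet sizes fixed, a separate argument gives a nearly exact count.

\begin{theorem}\label{thm:generic}
Fix $n\ge3$ alphabet sizes $\kappa_i\ge2$. Put $N=\prod_i\kappa_i$ and $D=\sum_i(\kappa_i-1)$, and suppose $K\le N-D-1$. Consider the models with constant invertible $T$ that have hidden features of these sizes satisfying (i) and (ii), with positive matrices $M_i$. If $(M_1,\dots,M_n)$ lies outside a set of Lebesgue measure zero, then $T$ is identifiable among all these models, up to label permutation.
\end{theorem}

Thus $4$ hidden binary features suffice for $10$ classes, and $10$ suffice for $1000$. The bound is within one class of the limit for observed features. Indeed, when $X=R$ the model has $KD+K^2-1$ parameters and the observed table has $KN-1$. The table and $T$ together determine all the parameters, so generic identifiability of $T$ requires $K\le N-D$. This also rules out the smaller generic count $\lceil\log_2\frac{K+2}{2}\rceil$ of binary features stated in the preprint \cite{lcz}.

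\section{Concluding Remarks}\label{sec:concl}

A single noisy label identifies the transition matrix once the label information in $X$ splits into sufficiently many regular, conditionally independent discrete features. The learner does not need to know the splitting, or the groups on which the noise depends.

These are statements about population distributions. They give neither sample complexity bounds nor stability under approximate disentanglement. The true growth of $d_0$ is open, as is the extension to transition matrices that vary continuously with the instance.

\appendix
\section*{Appendix}

Appendix~\ref{app:proofs} proves Theorem~\ref{thm:rigid} and Proposition~\ref{prop:negative}. Appendix~\ref{app:generic} proves Theorem~\ref{thm:generic}.

\section{Omitted Proofs}\label{app:proofs}

\subsection*{A moment comparison}

The measure $\nu$ in Theorem~\ref{thm:rigid} need not have any independence. We first show that, after discarding some of its mass, additive functions have comparable first and second moments. For a set $J$ of coordinates, put $s_J(\xi)=\big(\sum_{i\notin J}(\osc\xi_i)^2\big)^{1/2}$.

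\begin{lemma}\label{lem:trim}
Let $\mu,\mu'$ be $\delta$-regular, and let the probability measure $\nu$ have marginals at most $\Lambda\mu$ and $\Lambda\mu'$. There are a constant $C=C(\delta,\Lambda)$, sets $J,J'$ of at most $C$ coordinates, and an event of $\nu$-probability at least $1/2$ such that, under $\nu$ conditioned on this event,
\[
s_J(\xi)+\|\xi\|_2\le C\|\xi\|_1
\]
for every additive $\xi$ on $\cR$. The same holds on $\cR'$ with $J'$.
\end{lemma}

\begin{proof}
\emph{A dichotomy.} We claim that there are $k_1$ and $\theta_1>0$, depending only on $\delta,\Lambda$, such that each probability measure $\pi\le\Lambda\mu$ satisfies one of the following:
\begin{enumerate}
\item[(A)] $\pi(|\xi|\ge\theta_1s_\emptyset(\xi))\ge\theta_1$ for every additive $\xi$;
\item[(B)] $\pi(r_I=a)\ge(1+\delta/2)\,\mu(r_I=a)$ for some set $I$ with $|I|\le k_1$ and some $a$.
\end{enumerate}
Put $k_1=4C_0^2\Lambda^2/\delta$ and $b=(2k_1)^{-1/2}$, and take $\theta_1\le\min(\delta/4,b/8)$ sufficiently small. If (A) fails, some $\xi$ has $s_\emptyset(\xi)=1$ and $\pi(|\xi|<\theta_1)>1-\theta_1$. Then $\mu(|\xi|\le\theta_1)\ge1/(2\Lambda)$, and Proposition~\ref{prop:kr} gives
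\[
\sum_i\min(\osc\xi_i,2\theta_1)^2\le4k_1\theta_1^2 .
\]
So $I=\{i:\osc\xi_i>2\theta_1\}$ has at most $k_1$ elements, and $s_I(\xi)^2\le4k_1\theta_1^2\le1/2$. Hence $\osc\xi_{i_0}\ge b$ for some $i_0\in I$.

Write $\xi=\varphi(r_I)+\zeta$, where $\zeta=\sum_{i\notin I}(\xi_i-\E_\mu\xi_i)$. For small $\theta_1$, Chebyshev's inequality gives $\pi(|\zeta|>b/8)\le256\Lambda k_1\theta_1^2/b^2\le\delta/4$. Therefore $\pi(|\varphi|\le b/4)\ge1-\delta/2$. On the other hand, $\mu(|\varphi|\le b/4)\le1-\delta$: given the other coordinates, the two extreme values of $\xi_{i_0}$ cannot both give $|\varphi|\le b/4$. Since $(1-\delta/2)/(1-\delta)\ge1+\delta/2$, (B) follows.

\emph{Iteration.} Start with the first marginal of $\nu$. While (A) fails, condition on the event given by (B) and remove the coordinates in $I$. Each step divides the bound on the density by $1+\delta/2$. That bound cannot fall below one, so the process stops after boundedly many steps. We have then fixed a set $J$ of at most $k=k(\delta,\Lambda)$ coordinates, on an event whose $\nu$-probability is at least its $\mu$-probability, hence at least $\delta^k$. With $\theta=\theta_1\delta^k$, we get
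\[
\nu(|\xi|\ge\theta s_J(\xi))\ge\theta\quad\text{for every additive }\xi .
\]
Apply the same argument separately to the second marginal to obtain $J'$.

\emph{Discarding.} Call the events $\{r_J=a\}$ and $\{r'_{J'}=a'\}$ cells. There are at most $2\delta^{-k}$ of them. Repeatedly delete any cell whose remaining mass is positive but below $\tau=\theta\delta^k/4$. At most $\theta/2$ of the mass is deleted. Condition on what remains.

Now $|\xi|\ge\theta s_J(\xi)$ has probability at least $\theta/2$, so $s_J(\xi)\le2\theta^{-2}\|\xi\|_1$. Decompose $\xi=\varphi(r_J)+\zeta$ as above. Then $\|\zeta\|_2\le\sqrt{2\Lambda}\,s_J(\xi)$. Every surviving cell has mass at least $\tau$, so
\[
\|\varphi\|_2\le\|\varphi\|_1/\tau\le(\|\xi\|_1+\|\zeta\|_2)/\tau .
\]
Together these bounds prove the lemma.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:rigid}}

Suppose that there is a sequence of counterexamples with $K,\delta,\Lambda$ fixed and $d\to\infty$. We pass to subsequences freely, and $o(1)$ refers to this sequence. Constants $C$ do not depend on the member of the sequence or on the place $v$. Put $B=A^{-1}$. The hypotheses are symmetric under exchanging $(A,z,\mu)$ with $(B,z',\mu')$, and we perform each construction on both sides.

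\paragraph{Step 1: Reductions.}
Join row $j$ to column $y$ when $A_{jy}\ne0$. The components of this graph are square invertible blocks, and one of them has size at least two. Restrict to that block and the corresponding coordinates of $z,z'$. We may thus assume that the graph of $A$ is connected and $K\ge2$. The graph of $B$ is then connected too, since a block decomposition of $B$ would give one of $A$. Along a subsequence, $K$ and the zero patterns of $A$ and $B$ are fixed.

Keep $\mu,\mu',\nu$ unchanged. The hypotheses on $A$, $B$ and the factors of $z,z'$, including the zero patterns, form a finite system of polynomial equations and inequalities over $\mathbb Q$. By the Tarski--Seidenberg principle \cite{bcr}, it has a real algebraic solution. So we may assume that all these entries lie in a number field $F\subset\mathbb R$, which varies along the sequence.

Let $\mathbb Z_0^K$ be the integer vectors with sum zero, and write $z^\alpha=\prod_yz_y^{\alpha_y}$. For $\alpha\in\mathbb Z_0^K$, say that coordinate $i$ \emph{affects} $\alpha$ if $z_i(\cdot)^\alpha$ is nonconstant. Let $N(\alpha)$ be the number of such $i$. By a diagonal argument, we may assume that each $N(\alpha)$ is bounded or tends to infinity. Define
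\[
\Gamma=\{\alpha\in\mathbb Z_0^K:N(\alpha)\text{ is bounded}\},
\]
and define $\Gamma'$ from $z'$. The set $\Gamma$ is a subgroup and contains no $e_y-e_{y'}$ with $y\neq y'$. It is saturated, because positivity gives $N(k\alpha)=N(\alpha)$ for integers $k\ne0$.

Boundedly many coordinates affect a fixed finite generating set of $\Gamma$ or of $\Gamma'$. Condition $\nu$ on their most likely joint value, and absorb their factors into $z_0,z_0'$. This multiplies $\Lambda$ by a bounded factor. Now $z^\alpha$ is constant for $\alpha\in\Gamma$, and still $N(\alpha)\to\infty$ for $\alpha\notin\Gamma$. Finally, condition $\nu$ as in Lemma~\ref{lem:trim}. We keep the names $\nu$ and $\Lambda$, and write $\E$ for expectation under $\nu$.

\paragraph{Step 2: Quantities at each place.}
On the support of $\nu$, define
\[
U=\diag(Az)^{-1}A\diag(z),\qquad V=U^{-1}=\diag(Bz')^{-1}B\diag(z').
\]
Their rows sum to one, and $U_{jy}V_{yj}=A_{jy}B_{yj}$. A \emph{share} is a nonzero entry of $U$ or $V$. A \emph{row ratio} is a quotient of two shares in the same row of the same matrix, such as $x=A_{jy}z_y/(A_{jy'}z_{y'})$. For a row ratio $x$, $\log|x|_v$ is an additive function of $r$ or of $r'$. Put
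\[
c_v=\max_{\text{shares }u}\log^+|u|_v,\qquad D_v=\sum_{\text{row ratios }x}\big|\log|x|_v\big|,\qquad S_v=\E D_v,\qquad H=\int S_v .
\]
Each share has height at most $\int c_v$, so each row ratio has height at most $2\int c_v$. This and Lemma~\ref{lem:trim} give, respectively,
\begin{equation}\label{eq:H}
H\le C\int\E c_v,\qquad \|D_v\|_2\le CS_v .
\end{equation}

Let $\beta_v=\max_{j,y}\log^+|A_{jy}B_{yj}|_v$, which is not random. Let $\iota_v=1$ at infinite places and $\iota_v=0$ at finite ones. Then
\begin{equation}\label{eq:beta}
\beta_v\le2c_v,\qquad c_v\le\beta_v+2D_v+\iota_v\log K .
\end{equation}
The first inequality follows from $U_{jy}V_{yj}=A_{jy}B_{yj}$. For the second, each row contains a share of absolute value at least $K^{-\iota_v}$, because it sums to one. So every share has absolute value at least $K^{-\iota_v}e^{-D_v}$. Given $j$, the identity $AB=I$ provides $y$ with $A_{jy}B_{yj}\ne0$, and then $|U_{jy}|_v\le K^{\iota_v}e^{\beta_v+D_v}$. The other shares in row $j$ are at most $e^{D_v}$ times as large. The rows of $V$ are treated symmetrically.

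\paragraph{Step 3: Blocks of small height.}
Let $\omega_{i,v}=\max_{y,y'}\osc\log|z_{i,y}/z_{i,y'}|_v$. By connectivity, each $z_y/z_{y'}$ is a constant times a product of at most $K$ row ratios. Lemma~\ref{lem:trim} therefore gives $\sum_{i\notin J}\omega_{i,v}^2\le CS_v^2$. By Cauchy--Schwarz at each place, the average of $\int\omega_{i,v}$ over any $k$ coordinates outside $J$ is at most $CH/\sqrt k$.

Fix $\alpha\notin\Gamma$ and an integer $\ell$. Since $N(\alpha)\to\infty$, there is eventually a set $I$ of $\ell$ coordinates, all affecting $\alpha$, such that
\begin{equation}\label{eq:block}
\sum_{i\in I}\int\omega_{i,v}\le o(1)H .
\end{equation}
We call $I$ an \emph{$(\alpha,\ell)$-block}. It can be chosen to avoid any boundedly many given coordinates. For two values $a,a'$ of $r_I$, put
\[
\rho(a,a')=\prod_{i\in I}z_i(a_i')^\alpha/z_i(a_i)^\alpha .
\]
These are at most $\delta^{-2\ell}$ positive elements of $F$. By \eqref{eq:block} and Proposition~\ref{prop:kr},
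\begin{equation}\label{eq:rho}
h(\rho(a,a'))\le o(1)H,\qquad(\mu_I\otimes\mu_I)(\rho=1)\le C_0/\sqrt{\delta\ell}.
\end{equation}

\paragraph{Step 4: Cancellation is rare.}
For $\rho\in F\setminus\{0,1\}$, define
\[
\lambda_v(\rho)=\log\frac{1+|\rho|_v}{|1-\rho|_v}\quad(v\text{ infinite}),\qquad
\lambda_v(\rho)=\log\frac{\max(1,|\rho|_v)}{|1-\rho|_v}\quad(v\text{ finite}).
\]
These are nonnegative, and the product formula gives
\begin{equation}\label{eq:lambda}
\int\lambda_v(\rho)\le h(\rho)+\log2 .
\end{equation}

\begin{lemma}\label{lem:cancel}
Fix $\gamma\in(0,1)$. Eventually there is a set $\mathcal P\subset F$ of at most $C_\gamma$ positive numbers $\rho\ne1$, each with $h(\rho)\le o(1)H$, such that $t_v=K\sum_{\rho\in\mathcal P}\lambda_v(\rho)$ satisfies $\nu(c_v>t_v)\le\gamma$ at every place $v$.
\end{lemma}

\begin{proof}
Put $\gamma'=\gamma/(2K^2\Lambda)$, and choose $\ell$ with $KC_0/\sqrt{\delta\ell}<(\gamma')^{2^K}$. The reciprocal of a share $U_{jy_0}$ extends to all of $\cR$ as
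\[
f(r)=1+\sum_{y\in\mathcal S}\frac{A_{jy}z(r)_y}{A_{jy_0}z(r)_{y_0}},\qquad\mathcal S=\{y\ne y_0:A_{jy}\ne0\}.
\]
Choose disjoint $(e_y-e_{y_0},\ell)$-blocks $I_y$ for $y\in\mathcal S$, and put all their values $\rho(a,a')\ne1$ into $\mathcal P$. Do this for every share of $U$ and of $V$. By a union bound, it suffices to show that $\mathcal B=\{r:|f(r)|_v<e^{-t_v}\}$ has $\mu(\mathcal B)\le\gamma'$. This is clear if $\mathcal S$ is empty.

Otherwise, suppose $\mu(\mathcal B)>\gamma'$. Independently under $\mu$, draw two values $a_y^0,a_y^1$ for each block $I_y$, and one value for the remaining coordinates. This produces points $r^\sigma$ indexed by $\sigma\in\{0,1\}^{\mathcal S}$. By $|\mathcal S|$ applications of Cauchy--Schwarz, they all lie in $\mathcal B$ with probability at least $\mu(\mathcal B)^{2^{|\mathcal S|}}$. By \eqref{eq:rho} and the choice of $\ell$, there is an outcome in which they do and every $\rho_y=\rho(a_y^0,a_y^1)$ differs from $1$.

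Switching $\sigma_y$ from $0$ to $1$ multiplies term $y$ of $f$ by $\rho_y$. That term therefore cancels in the sum over $\sigma_y$ below, and only the constant term survives:
\[
\sum_\sigma f(r^\sigma)\prod_{y\in\mathcal S}(-\rho_y)^{1-\sigma_y}=\prod_{y\in\mathcal S}(1-\rho_y).
\]
Apply the triangle inequality, in its ultrametric form if $v$ is finite. Since every $|f(r^\sigma)|_v<e^{-t_v}$, we get $t_v<\sum_{y\in\mathcal S}\lambda_v(\rho_y)\le t_v$, a contradiction.
\end{proof}

\paragraph{Step 5: The heights are bounded.}
Apply Lemma~\ref{lem:cancel} with $\gamma=1/2$. At each place, some point of the support has $c_v\le t_v$. Hence $\beta_v\le2t_v$ by \eqref{eq:beta}, and $\int\beta_v\le C(1+H)$ by \eqref{eq:lambda}.

Now take any fixed $\gamma$, with its own $t_v$. By \eqref{eq:beta}, Cauchy--Schwarz and \eqref{eq:H},
\begin{equation}\label{eq:tail}
\int\E[c_v1_{c_v>t_v}]\le\int\Big(\gamma(\beta_v+\iota_v\log K)+2\sqrt\gamma\,\|D_v\|_2\Big)\le C\sqrt\gamma\,(1+H),
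\end{equation}
where $C$ does not depend on $\gamma$. Also $\int t_v\le C_\gamma+o(1)H$. Substituting in \eqref{eq:H} gives
\[
H\le C_\gamma+o(1)H+C\sqrt\gamma\,(1+H).
\]
Choosing $\gamma$ small shows that $H$ is bounded. It follows that $\int\E c_v$ is bounded too.

Consequently, any sequence of numbers $\rho\ne1$ taken from the blocks has height tending to zero. Being positive, they are not roots of unity. By Theorem~\ref{thm:bilu}, for a random infinite place $v$, $\lambda_v(\rho)$ converges in law to $\log(2/|1-s|)$, with $s$ uniform on the unit circle. This limit has mean $\log2$. Fatou's lemma and \eqref{eq:lambda} then force
\[
\int_\infty\lambda_v(\rho)\to\log2,\qquad\int_{\rm fin}\lambda_v(\rho)\to0 .
\]
Nonnegative variables that converge in law, and whose means converge to the finite mean of the limit, are uniformly integrable. So for each $\gamma$, $t_v$ is uniformly integrable over the infinite places, and $\int_{\rm fin}t_v\to0$.

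Use $c_v\le t_v+c_v1_{c_v>t_v}$ and let $\gamma\to0$ in \eqref{eq:tail}. We find that $\int_{\rm fin}\E c_v\to0$. We also find that $c_v$ is uniformly integrable when $v$ is a random infinite place and, independently, $(r,r')\sim\nu$. By the product formula, each share $u$ satisfies
\begin{equation}\label{eq:positive}
\int_\infty\E\log|u|_v=-\int_{\rm fin}\E\log|u|_v\ge-o(1).
\end{equation}

\paragraph{Step 6: A rotation-invariant limit.}
Choose a point $(r_*,r_*')$ of the support at which $\int c_v$ is at most its mean. Divide $z$ and $z'$ entrywise by their values at that point, and replace $A$ by $U(r_*)$. This preserves the hypotheses and changes neither $U$, $V$ nor the blocks. Now $z^\alpha=1$ for $\alpha\in\Gamma$, and $z'^\alpha=1$ for $\alpha\in\Gamma'$. The nonzero entries of $A$ and $B$ have bounded height. By connectivity and the bound on $H$, all ratios $z_y/z_{y'}$ and $z'_j/z'_{j'}$ have bounded mean height.

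Let $\mathbb G$ be $(\mathbb C^*)^K$ modulo scalars. Apply a random embedding $v$ to $(A,z(r),z'(r'))$, where $(r,r')\sim\nu$. The height bounds show that the logarithms of the moduli of all the entries and ratios just listed are bounded in mean absolute value. So a subsequence converges in law in $GL_K(\mathbb C)\times\mathbb G\times\mathbb G$. Call the limit $(\hat A,\hat z,\hat z')$.

Almost surely, $\hat A$ and $\hat B=\hat A^{-1}$ have the zero patterns of $A$ and $B$, we have $\hat z'=\hat A\hat z$ in $\mathbb G$, and the relations from $\Gamma$ and $\Gamma'$ hold. Each share is a continuous function of such a triple. In \eqref{eq:positive}, apply uniform integrability to the positive part of the logarithm and Fatou's lemma to the negative part. For each share $\hat u$ of the limit, this shows that $\log|\hat u|$ is integrable and
\begin{equation}\label{eq:limit}
\E\log|\hat u|\ge0 .
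\end{equation}

\begin{lemma}\label{lem:rotate}
Let $w\in\mathbb Z^K$ be orthogonal to $\Gamma$, let $|s|=1$, and write $s^w=(s^{w_y})_y$. Then $(\hat A,s^w\circ\hat z)$ has the same law as $(\hat A,\hat z)$.
\end{lemma}

\begin{proof}
Put $\chi_\alpha(z)=z^\alpha/|z^\alpha|$ for $\alpha\in\mathbb Z_0^K$. The law is determined by the means of $g\chi_\alpha$, where $g$ is a Lipschitz function of the matrix and of $(\log|z_y/z_1|)_y$, with $|g|\le1$. Rotation multiplies $g\chi_\alpha$ by $s^{\langle w,\alpha\rangle}$. It therefore suffices to show that the mean is zero when $\alpha\notin\Gamma$.

Return to the sequence and take an $(\alpha,\ell)$-block $I$. Inside $g$, replace $r_I$ by a fixed value. By \eqref{eq:block}, this changes the mean by $o(1)$. The resulting function has the form $b_v(r_{I^c})\,e_v(r_I)$, where $|b_v|\le1$ and $e_v(a)$ is the phase of $v(\prod_{i\in I}z_i(a_i)^\alpha)$. The modulus of its mean is at most $\Lambda\E_\mu|\int_\infty b_ve_v|$.

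Fix $r_{I^c}$, and choose unit complex numbers $\vartheta_a$ such that $\vartheta_a\int_\infty b_ve_v(a)\ge0$. With $a,a'$ independent under $\mu_I$, Cauchy--Schwarz gives
\[
\E_a\Big|\int_\infty b_ve_v(a)\Big|
\le\Big(\int_\infty\big|\E_a\vartheta_ae_v(a)\big|^2\Big)^{1/2}
\le\Big(\E_{a,a'}\Big|\int_\infty\frac{v(\rho(a,a'))}{|\rho(a,a')|_v}\Big|\Big)^{1/2}.
\]
By Theorem~\ref{thm:bilu}, the innermost integral tends to zero uniformly over the pairs with $\rho(a,a')\ne1$. By \eqref{eq:rho}, the limiting mean of $g\chi_\alpha$ thus has modulus at most $\Lambda(C_0/\sqrt{\delta\ell})^{1/2}$. Since $\ell$ is arbitrary, it is zero.
\end{proof}

\paragraph{Step 7: Jensen's formula.}
Let $W$ be the set of integer vectors orthogonal to $\Gamma$ whose coordinates are pairwise distinct. The group $\Gamma$ is saturated and contains no $e_y-e_{y'}$. So the rational subspace $\Gamma^\perp\subseteq\mathbb R^K$ lies in none of the hyperplanes $w_y=w_{y'}$, and positive multiples of elements of $W$ are dense in it. Define $W'$ from $\Gamma'$.

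For $w\in W$, normalize $\hat z_1=1$ and consider the Laurent polynomials
\[
P_j(s)=\big(\hat A(s^w\circ\hat z)\big)_j=\sum_y\hat A_{jy}\hat z_ys^{w_y}.
\]
Let $y_+$ and $y_-$ maximize and minimize $w$ on the support of row $j$. Let $s_1,s_2,\dots$ be the nonzero roots of $P_j$, with multiplicity. By Jensen's formula, the average of $\log|P_j|$ over the unit circle equals both
\[
\log|\hat A_{jy_+}\hat z_{y_+}|+\sum_k\log^+|s_k|\qquad\text{and}\qquad\log|\hat A_{jy_-}\hat z_{y_-}|+\sum_k\log^+|1/s_k| .
\]
Averaging over the rotations in Lemma~\ref{lem:rotate} therefore gives
\[
\E\log|\hat U_{jy_\pm}|=-\E\sum_k\log^+|s_k^{\pm1}| .
\]
By \eqref{eq:limit}, both sums vanish almost surely. So all nonzero roots have modulus one, and the two extreme coefficients have equal modulus. The same reasoning applies to $(\hat B,\hat z')$. As $W$ and $W'$ are countable, the following hold almost surely.
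\begin{enumerate}
\item[(P1)] For all $w\in W$ and all $j$, every nonzero root of $P_j$ lies on the unit circle.
\item[(P2)] For all $w'\in W'$ and all $y$, we have $|\hat B_{yj_+}\hat z'_{j_+}|=|\hat B_{yj_-}\hat z'_{j_-}|$, where $j_+$ and $j_-$ maximize and minimize $w'$ on the support of row $y$ of $\hat B$.
\end{enumerate}

Call a pair $(\hat A,\hat z)$ good if, with $\hat z'=\hat A\hat z$, it satisfies (P1), (P2) and the almost sure properties from Step 6. Fix $w\in W$. By Lemma~\ref{lem:rotate} and Fubini's theorem, there is a good pair such that $(\hat A,s^w\circ\hat z)$ is good for almost every $s$ on the circle. For such an $s$, put
\[
q_j=\log|P_j(s)/P_j(1)| .
\]
Both vectors $(P_j(s))_j$ and $(P_j(1))_j$ satisfy the relations from $\Gamma'$, so $q\in\Gamma'^\perp$. By density, some $w'\in W'$ preserves all strict inequalities between coordinates of $q$. On the support of any row of $\hat B$, the indices $j_+$ and $j_-$ then maximize and minimize $q$. But (P2), applied to both pairs, gives $q_{j_+}=q_{j_-}$. So $q$ is constant on the support of each row, and by connectivity it is constant.

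Thus $|P_j(s)/P_j(1)|$ does not depend on $j$ for almost every $s$ on the circle, and by continuity for every such $s$. Some row of $\hat A$ has at least two nonzero entries. Its polynomial has a nonzero root $s_0$, which lies on the circle by (P1). All the $P_j$ must then vanish at $s_0$, so $\hat A(s_0^w\circ\hat z)=0$. This contradicts the invertibility of $\hat A$. \qed

\subsection*{Proof for Proposition~\ref{prop:negative}}

\begin{proof}
(a) In either model, the class laws of $X_0$ are linearly independent. So there are bounded functions $\psi_1,\psi_2$ with $\E[\psi_y(X_0)|Y=y']=1_{y=y'}$. Let $\mu_y$ be the law of $d$ independent bits with mean $1/2+y\tau$. For small $\tau>0$,
\[
Q(r|x)=2^{-d}+\sum_y(\mu_y(r)-2^{-d})\psi_y(x)
\]
is a probability distribution on $\{0,1\}^d$ for every $x$. Use $Z$ to draw $R$ from $Q(\cdot|X_0)$. Then $R$ is a function of $X$ and has law $\mu_y$ in class $y$.

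(b) Let $L(X_0)$ be the log-likelihood ratio of class $1$ to class $2$. In the first model, $L=\log(X_0/(1-X_0))$. In class $2$ it is distributed as the difference of the logarithms of two independent gamma variables. In the second model, $L=\log(2X_0)$, which in class $2$ is $\log2$ minus an exponential variable. Exponential and log-gamma laws are infinitely divisible. So in either model, the class-$2$ law of $L$ is a $d$-th convolution power of a nondegenerate law $Q$.

Since $\E[e^L|Y=2]=1$, the measure $e^tQ(dt)$ is a probability measure, and it differs from $Q$. Use $Z$ to draw $R$ from $Q^{\otimes d}$ conditioned on $\sum_iR_i=L(X_0)$. Then $R$ has law $Q^{\otimes d}$ in class $2$ and $(e^tQ)^{\otimes d}$ in class $1$. It is sufficient because it determines $L$.

(c) Choose distinct positive numbers $\zeta_1,\dots,\zeta_K$ close to $1$ that form $K/2$ reciprocal pairs. Write $\prod_y(t-\zeta_y)=\sum_kc_kt^k$, so that $c_0=c_K=1$. On $\{0,1\}^K$, let $p_y(x)=\zeta_y^{|x|}/(1+\zeta_y)^K$, where $|x|$ counts the ones. By the Vandermonde determinant, the $p_y$ form a basis of the functions $f(|x|)$ with $\sum_kc_kf(k)=0$.

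Let $\sigma$ exchange the all-zero and all-one strings and fix the others. Put $q_y=p_y(\sigma(\cdot))$. As $c_0=c_K$, the $q_y$ form a basis of the same space, so $q=Ap$ with $A$ invertible. The reciprocal pairing makes $\sum_yp_y$ take equal values at the two exchanged strings. Hence $\sum_yq_y=\sum_yp_y$ and $A^\top\one=\one$. The matrix $A$ is not a permutation: the values at $|x|=1,2$ show that $q_y$ could only equal $p_y$, and these differ because $\zeta_y\ne1$.

Use uniform priors, class laws $p_y$ with features $X$ in the first model, and class laws $q_y$ with features $\sigma(X)$ in the second. Set
\[
T'=(1-\tau)\one\one^\top/K+\tau I,\qquad T=A^\top T'=(1-\tau)\one\one^\top/K+\tau A^\top .
\]
For small $\tau>0$, both matrices are stochastic and invertible. They are not row permutations of each other, and $T^\top p=T'^\top q$.
\end{proof}

\section{Generic identifiability}\label{app:generic}

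For observed features, the threshold in Theorem~\ref{thm:generic} is the known one for unbalanced tensors \cite{bco}. A tangent space argument in the style of Terracini's lemma shows that it survives an unknown encoding.

\subsection*{Proof for Theorem~\ref{thm:generic}}

\begin{proof}
Let $p_y\in\mathbb R^N$ be the law of $R$ in class $y$, and let $L$ be the span of $p_1,\dots,p_K$. Let $E_y$ be the tangent space at $p_y$ to the cone of product vectors. It has dimension $D+1$ and contains $p_y$. Outside a null set, the $p_y$ are linearly independent, the $N$ vectors $(p_y(r))_y$ are pairwise non-proportional, and
\begin{equation}\label{eq:tangent}
\dim\big((E_y+E_{y'}+L)/L\big)=\min(N-K,2D)>D\qquad(y\ne y').
\end{equation}
To check \eqref{eq:tangent}, consider the point masses at $(1,\dots,1)$ and $(2,\dots,2)$. Their tangent spaces are spanned by the point masses within Hamming distance one of these strings. The two sets are disjoint because $n\ge3$. So generically $\dim(E_y+E_{y'})=2D+2$. Product distributions span $\mathbb R^N$, so each of the other $K-2$ generic vectors adds one dimension until the dimension reaches $N$.

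Now take an indistinguishable model. Its posterior $\eta'=A\eta$, with $A=(T'^\top)^{-1}T^\top$, takes $N$ distinct values. Since $R'$ has only $N$ values, $R'=\sigma(R)$ almost surely for a bijection $\sigma$. Put $q_j(r)=p'_j(\sigma(r))$, and let $\pi,\pi'$ be the class priors. Integrating $\eta'=A\eta$ over $\{R=r\}$ gives
\[
\pi_j'q_j=\sum_yA_{jy}\pi_yp_y .
\]
If $A$ is not a permutation, it is not monomial. Then some $q=q_j$ has the form $\sum_ya_yp_y$ with at least two nonzero coefficients.

For each of the finitely many choices of $\sigma$ and $y\ne y'$, consider the tuples $(p_1,\dots,p_K)$ for which $L$ contains such a $q$ with $a_ya_{y'}\ne0$. Here $q$ ranges over the $D$-dimensional manifold of positive product distributions reindexed by $\sigma$. This set of tuples is semialgebraic. Suppose it has positive measure. By semialgebraic selection and generic smoothness \cite{bcr}, $q$ and its coefficients can be chosen as smooth functions of the tuple on a nonempty open set. Differentiation gives
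\[
\dot q\equiv\sum_ka_k\dot p_k\pmod L .
\]
The variations $\dot p_y$ and $\dot p_{y'}$ are free. So the right side covers $(E_y+E_{y'}+L)/L$, while the left side lies in a space of dimension at most $D$. This contradicts \eqref{eq:tangent}. Hence, outside a null set, $A$ is a permutation and $T'=AT$.
\end{proof}

\end{document}
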